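# How many readings per site? Repeated sampling of Matérn fields under localization uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask how a sensor network should divide a budget of $n$ readings between new sites and repeated readings at one site. Each reading returns the position and the field value with independent Gaussian errors. The field is a Matérn Gaussian process of smoothness $\nu$ on a cube of dimension $d\ge2$, and sites are drawn independently from a known density bounded above and below. We allow every sequential policy that fixes the number of readings at a site on arrival. For $\nu>1$, the smallest mean squared prediction error is of order $n^{-2\nu/(2\nu+d)}$, as it is with exact positions. For $\nu<1$, it is of the larger order $n^{-2\nu/(d+2)}$, even if the field values are noiseless. At $\nu=1$ our bounds differ by a logarithmic factor. A single rule attains all the upper bounds: take about $n^{2/(d+2)}$ readings per site, which in the plane means as many readings per site as there are sites. For $\nu<1$, no equal allocation of a different order attains the optimal rate.**

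## I. Introduction

Gaussian process regression is a standard way to map a field from sensor data, but inexpensive sensors know their positions only roughly. Jadaliha, Xu, Choi, Johnson and Li [1] formulated the Bayesian predictor for this situation. Their sampling scheme takes $n$ readings at only $q$ sites, so that repetition averages out both the localization error and the measurement noise. They analyzed approximations to the posterior for fixed $q$ and growing $n$.

The scheme leaves a design question open. Repetition sharpens the positions, but it uses readings that could have covered new sites. How should $q$ depend on $n$, and how accurate is the exact posterior under the best choice?

Prediction with a given level of location error has been studied in [2]–[4]. In nonparametric regression, Gaussian covariate errors of fixed size lead to logarithmic rates [5], which improve if the errors shrink [6]. The closest result to ours is that of Zhou et al. [7]. For a $\beta$-Hölder function of one variable and covariate errors of size $s$, they show that the posterior contracts at the usual rate (up to logarithms) or at rate $s^\beta$, whichever is slower. This is an upper bound, and it does not charge for the replicates that make $s$ small. Replicates are used in [8] to learn an unknown error law. Learning curves under a replication budget are studied in [9], for exact positions.

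A rough count suggests a limit. A cell of side $h$ receives about $nh^d$ readings, which locate it to within $(nh^d)^{-1/2}$. This is below $h$ only if $h\ge n^{-1/(d+2)}$. However, the field values also carry information about the positions, and the posterior of [1] uses it. In some models a field can even be recovered without position readings [10]. A lower bound must therefore rule out that many poorly localized sites do better than a few well localized ones.

We prove such a bound for Matérn fields in dimension $d\ge2$, with randomly drawn sites and the number of readings fixed on arrival. Together with an explicit predictor, it gives the optimal order of the error for every $\nu\neq1$, and up to a logarithm for $\nu=1$. The main step is an information inequality for rough fields ($\nu<1$). It states that $m$ noiseless values, taken in a cell of the size of the position error, add at most about $m^{\nu/d}$ nats of information. Its proof draws on the second moment method for occupation densities [11], moment matching for Gaussian mixtures [12], and the covering bound on mutual information [13].

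Section II collects tools, and Section III states the results. Section IV constructs the predictor. Sections V and VI prove the lower bounds.

We write $\mathcal Q=[0,1]^d$. The density of $\mathcal N(0,\sigma^2I)$ is $\phi_\sigma$, and $\phi=\phi_1$. Entropy, mutual information and relative entropy are denoted by $H$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$. Positive constants $c,C$ may change from line to line and depend only on the model parameters and on fixed exponents. We write $u\asymp v$ if $cv\le u\le Cv$.

## II. Preliminaries

### A. The Matérn Process

Let $f$ be a centered, continuous, stationary Gaussian process on $\mathbb R^d$ with covariance
$$
\mathcal K(x)=\int_0^\infty e^{-\|x\|^2/(2\lambda^2)}W(\lambda)\,d\lambda,\qquad W(\lambda)=a_0\lambda^{2\nu-1}e^{-a_1\lambda^2},\tag{1}
$$
where $a_0,a_1,\nu>0$. Its spectral density is proportional to $(2a_1+\|\omega\|^2)^{-\nu-d/2}$, so this is the Matérn family [14]. Splitting the integral in (1) into intervals $J$ writes $f$ as a sum of independent stationary fields $f_J$.

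The increments of $f$, and of each $f_J$, at distance $t$ have variance at most
$$
V(t):=2\int_0^\infty\min(1,t^2/\lambda^2)W(\lambda)\,d\lambda\le
\begin{cases}Ct^{2\nu},&\nu<1,\\ Ct^2\log(e+1/t),&\nu=1,\\ Ct^2,&\nu>1.\end{cases}\tag{2}
$$
Note that $V(ut)\le(1+u^2)V(t)$, and that $V(t)\ge ct^2$ for $t\le1$.

We use Kolmogorov's criterion in the following form. Suppose that a centered continuous Gaussian field $g$ on $\mathcal Q$ satisfies $\mathbb E(g(x)-g(x'))^2\le\|x-x'\|^\theta$ for some $\theta>0$. Then each moment of $\max g-\min g$ is bounded in terms of its order, $\theta$ and $d$.

### B. Information Inequalities

The following facts are standard [13], [15].

**(I1)** If $Z_1,\dots,Z_k$ are independent given $F$, then $I(F;Z_1,\dots,Z_k)\le\sum_iI(F;Z_i)$.

**(I2)** An integer-valued variable $B$ satisfies $H(B)\le C+\log(1+\mathbb E|B|)$.

**(I3)** Given $F$, let $Z$ consist of $m$ independent draws from a density $P$. If $S$ is a discrete function of $F$ and $\hat P$ is a density determined by $S$, then
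$$I(F;Z)\le H(S)+m\,\mathbb E\,\mathrm{KL}(P\|\hat P).$$

**(I4)** If $\xi\sim\mathcal N(0,I_N)$, every estimator $\hat\xi$ based on $Z$ satisfies $\mathbb E\|\hat\xi-\xi\|^2\ge Ne^{-2I(\xi;Z)/N}$.

### C. Gaussian Mixtures

We need a relative entropy version of the moment matching argument of [12].

*Lemma 1:* Let $E\subset\mathbb R^k$ be a union of $A$ translates of $[0,1]^k$, and let $m\ge2$ be an integer. There is a family of at most $\exp(CA\log^{k+1}m)$ densities such that, for every probability measure $\mu$ on $E$, some member $\hat P$ satisfies $\mathrm{KL}(\mu*\phi\,\|\,\hat P)\le2/m$.

*Proof:* First let $E=[0,1]^k$. Then $\mu*\phi=\phi\,G_\mu$, where
$$
G_\mu(z)=\int e^{z^Tx-\|x\|^2/2}d\mu(x)=\sum_\beta\frac{z^\beta}{\beta!}M_\beta,\qquad M_\beta=\int x^\beta e^{-\|x\|^2/2}d\mu\in[0,1].
$$
Clearly $e^{-\|z\|_1-k/2}\le G_\mu(z)\le e^{\|z\|_1}$.

For an integer $J\ge1$, put two measures in the same class if their integers $\lfloor e^JM_\beta\rfloor$ agree for all $|\beta|\le J$. There are at most $\exp(CJ^{k+1})$ classes. For $\mu,\mu'$ in one class,
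$$
|G_\mu-G_{\mu'}|\le e^{-J}e^{\|z\|_1}+\sum_{j>J}\frac{\|z\|_1^j}{j!}\le2e^{-J}e^{e\|z\|_1}.
$$
Hence
$$\mathrm{KL}(\mu*\phi\,\|\,\mu'*\phi)\le\int\phi\,\frac{G_\mu}{G_{\mu'}}|G_\mu-G_{\mu'}|\le Ce^{-J},$$
which is at most $1/m$ for some $J\le C\log m$. Fix one representative of each class.

In general, write $\mu=\sum_{i\le A}p_i\mu_i$ with $\mu_i$ a probability measure on the $i$-th cube. Replace each $\mu_i$ by its representative. Replace $p_i$ by $\hat p_i=n_i/\sum_jn_j$, where $n_i=\lceil mAp_i\rceil$. Since $\sum_jn_j\le(m+1)A$, we have $p_i\le(1+1/m)\hat p_i$, and there are at most $(e(m+2))^A$ possible vectors $(n_i)$. The log-sum inequality bounds the resulting relative entropy by $2/m$. ∎

## III. The Problem Statement

The sites $x_1,x_2,\dots$ are independent of each other and of $f$. They have a known density $\pi$ on $\mathcal Q$ with $c\le\pi\le C$. As in [1], one *reading* at site $j$ is the pair
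$$
\big(x_j+v,\ f(x_j)+w\big),\qquad v\sim\mathcal N(0,\Sigma_v),\quad w\sim\mathcal N(0,\sigma_w^2),
$$
and all errors are independent. The matrix $\Sigma_v$ has smallest eigenvalue $\sigma_v^2>0$. We assume $\sigma_w>0$ unless stated otherwise.

If site $j$ receives $r_j$ readings, their averages $\bar x_j$ and $\bar y_j$ have error covariances $\Sigma_v/r_j$ and $\sigma_w^2/r_j$. Given $r_j$, the deviations of the readings from these averages are independent noise.

*Definition 2:* A *policy with budget $n$* visits the sites in order. Using the readings from sites $1,\dots,j-1$, it either stops or chooses $r_j\ge1$, subject to $\sum_jr_j\le n$. Its *risk* is
$$
\mathbb E\int_{\mathcal Q}\mathrm{Var}(f(x)\mid\mathcal D)\,dx,
$$
where $\mathcal D$ denotes all its readings. Let $R_n^*$ be the infimum of the risk over these policies. Let $R(q,r)$ be the risk of taking $r$ readings at each of $q$ sites.

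The risk is the integrated mean squared error of the exact posterior mean, so lower bounds on it apply to every predictor. Put
$$
r_\star=n^{2/(d+2)},\qquad \bar\nu=\max(\nu,1),
$$
and let $L=\log n$ if $\nu=1$ and $L=1$ otherwise.

*Theorem 3:* Let $d\ge2$ and $n\ge2$. With $r=\lfloor r_\star\rfloor$ and $q=\lfloor n/r\rfloor$,
$$
c\,n^{-2\nu/(d+2\bar\nu)}\le R_n^*\le R(q,r)\le C\,(L/n)^{2\nu/(d+2\bar\nu)}.\tag{3}
$$
For $\nu<1$, this also holds when $\sigma_w=0$.

The next theorem describes the other equal allocations.

*Theorem 4:* Let $n=qr\ge2$.

(a) For all $d\ge1$ and $\nu>0$,
$$
c\big(q^{-2\nu/d}+n^{-2\nu/(2\nu+d)}\big)\le R(q,r)\le C\big(r^{-\nu}+q^{-2\nu/d}+(L/n)^{2\nu/(2\nu+d)}\big).
$$

(b) If $\nu\ge1$, then $R(q,r)\ge c\,r^{-\nu}(\log n)^{-2\nu(d+3)/d}$.

(c) If $\nu<1$ and $d\ge2$, there is $\epsilon=\epsilon(\nu,d)>0$ such that
$$
R(q,r)\ge c\,n^{-2\nu/(d+2)}\max(r/r_\star,\ r_\star/r)^{\epsilon}.
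$$

*Remark 5:* The rule $r\asymp r_\star$ is equivalent to $r^{-1/2}\asymp q^{-1/d}$. In words, a sensor should stay until its position error is comparable to the spacing between sites. The rule does not require knowledge of $\nu$.

## IV. A Local Predictor

In this section, we prove the upper bound in Theorem 4(a). The upper bound in (3) follows by substitution.

Fix $x_\star\in\mathcal Q$, and put $s=r^{-1/2}$ and $k=\lfloor\nu\rfloor$. The density of $\bar x_j$ is at least $c$ on $\mathcal Q$, because a fraction at least $2^{-d}$ of any ball of radius $s/2$ centered in $\mathcal Q$ lies in $\mathcal Q$. Given $\bar x_j\in\mathcal Q$, the density of $x_j$ is therefore at most $C$ times that of $\mathcal N(\bar x_j,s^2\Sigma_v)$. For each fixed $p>0$, this gives
$$
\mathbb E\big(\|x_j-\bar x_j\|^p\mid\bar x_j\big)\le Cs^p.\tag{4}
$$

Choose nodes $t_1,\dots,t_J\in(0,1)^d$ that are unisolvent for polynomials of degree at most $k$. Surround them by disjoint balls $E_i\subset\mathcal Q$ of a small radius $\eta$. For $s/\eta\le h\le1$, take a map $T(x)=z+hx$ with $x_\star\in T(\mathcal Q)\subset\mathcal Q$.

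Group $i$ consists of the $N_i$ sites with $\bar x_j\in T(E_i)$. Call $h$ *good* if $N_i\ge\mathbb EN_i/2$ for all $i$. For fixed $\eta$ we have $\mathbb EN_i\ge cqh^d$, so Chernoff's bound gives
$$
\mathbb P(h\text{ is not good})\le Je^{-cqh^d}.\tag{5}
$$

Condition on all the $\bar x_j$, which are independent of $f$, and suppose that $h$ is good. Let $\mu_i$ be the average of the conditional laws of the sites in group $i$. By (4),
$$\int(T^{-1}x)^\beta d\mu_i=t_i^\beta+O(\eta),\qquad|\beta|\le k.$$
Fix $\eta$ so small that this matrix has a bounded inverse. Then there are weights $|b_i|\le C$ such that $\mu=\sum_ib_i\mu_i-\delta_{x_\star}$ annihilates the polynomials of degree at most $k$. We predict $f(x_\star)$ by
$$\sum_i\frac{b_i}{N_i}\sum_{j\in\text{group }i}\bar y_j.$$

Given $f$, the bias is $\int f\,d\mu$. By (4) and Taylor's formula, $|\hat\mu(\omega)|\le C\min(1,h\|\omega\|)^{k+1}$. Since $k+1>\nu$, the mean square of the bias is at most
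$$
C\int\min(1,h\|\omega\|)^{2k+2}\|\omega\|^{-2\nu-d}d\omega\le Ch^{2\nu}.
$$
Given $f$, the $\bar y_j$ are also independent. By (2) and (4), the variance of each one used, averaged over $f$, is at most $\sigma_w^2s^2+CV(s)\le CV(s)$. The conditional mean squared error is thus at most
$$
C\big(h^{2\nu}+V(s)/(qh^d)\big).\tag{6}
$$

Now let
$$h_0=\max\big(s/\eta,\ q^{-1/d},\ (L/n)^{1/(2\nu+d)}\big).$$
For $h\ge h_0$, the bound (6) is at most $Ch^{2\nu}$. For $\nu<1$ this follows from $qh^d\ge1$ and $V(s)\le Cs^{2\nu}$. For $\nu\ge1$ it follows from $V(s)/q\le CL/n$.

Use the first $t\in\{0,1,\dots\}$ for which $h=2^th_0$ is good or exceeds $1$, and predict zero in the latter case. In both cases the conditional error is at most $C(2^th_0)^{2\nu}$. By (5), a value $t\ge1$ is used with probability at most $J\exp(-c2^{(t-1)d})$. Summing over $t$ and integrating over $x_\star$ gives $R(q,r)\le Ch_0^{2\nu}$. ∎

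*Remark 6:* The argument needs only upper bounds on the spectral density and the increments. It applies to the squared exponential kernel of [1] with every $\nu>1$. For that kernel, the rule of Remark 5 therefore has risk $O(n^{-1+\epsilon})$ for every $\epsilon>0$.

## V. Information in Poorly Localized Samples

Throughout this section, $s=2^{-i}$ for an integer $i\ge0$. We divide $\mathcal Q$ into $s^{-d}$ *cells* $z_k+s\mathcal Q$, ordered so that consecutive cells are adjacent. An *$s$-sample* is a pair
$$
\big(x+\sigma_vs\,v,\ f(x)\big),\qquad x\sim\pi,\quad v\sim\mathcal N(0,I).
$$
Different samples use independent copies of $(x,v)$, independent of $f$.

### A. Rough fields

*Theorem 7:* Let $\nu<1$ and $\nu/d<\alpha<1$. If $D$ consists of $N\ge s^{-d}$ $s$-samples, then
$$
I(f;D)\le Cs^{-d}(Ns^d)^\alpha.\tag{7}
$$

*Proof:* Add independent $\mathcal N(0,s^{2\nu}\tau^2)$ noise to the values, where $0<\tau\le1$. Mutual information is lower semicontinuous under weak convergence, so it suffices to prove (7) uniformly in $\tau$. Let $F$ consist of $f$ and the components $f_{(0,\,sm^{-1/d}]}$ for $1\le m\le N+1$.

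*Step 1: Reduction to one cell.* Put $B_k=\lfloor s^{-\nu}f_{(s,\infty)}(z_k)\rfloor$. We have $\mathbb E|B_1|\le Cs^{-\nu}$, and (2) gives $\mathbb E|B_k-B_{k-1}|\le C$. By (I2), the vector $B$ satisfies $H(B)\le Cs^{-d}$.

Reveal the cell containing each true position, and condition on these labels, which are independent of $F$. Suppose that cell $k$ receives $m_k$ samples. Transform them by
$$(u,y)\mapsto\big((u-z_k)/s,\ s^{-\nu}y-B_k\big),$$
and call the result $Z_k$. The data can be recovered from $B$ and the $Z_k$. By (I1), the conditional information is at most $H(B)+\sum_kI(F;Z_k)$.

We shall prove that
$$
I(F;Z_k)\le Cm_k^\alpha.\tag{8}
$$
Since $\sum_km_k=N$, concavity then gives (7).

Fix a cell and drop the index $k$. The case $m=0$ is trivial, and $m=1$ follows from $m=2$, so assume $m\ge2$. Given $F$, the transformed samples are independent with density
$$
P(u,y)=\int_{\mathcal Q}p_u(x)\,\phi_\tau(y-g(x))\,dx,\qquad g(x)=s^{-\nu}f(z+sx)-B.
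$$
Here $p_u(x)=p(x)\phi_{\sigma_v}(u-x)\le C$, and $p$ is the rescaled conditional density of a site in the cell.

*Step 2: Splitting the field at the sample spacing.* Let $\ell=m^{-1/d}$, and write $g=g_0+g_1$ with
$$g_1(x)=s^{-\nu}f_{(0,s\ell]}(z+sx).$$
The two parts are independent, since $B$ depends only on $f_{(s,\infty)}$.

Because $W(\lambda)\asymp\lambda^{2\nu-1}$ on $(0,1]$, the variance $\delta^2$ and the correlation function $\rho$ of $g_1$ satisfy
$$
\delta\asymp\ell^\nu,\qquad 0\le\rho(x)\le e^{-\|x\|^2/(2\ell^2)},\qquad 1-\rho(x)\ge c\min(1,\|x\|/\ell)^{2\nu}.\tag{9}
$$
The last bound uses only the part $\lambda\le s\min(\|x\|,\ell)$ of (1).

Let $Y=1+\lfloor\max_{\mathcal Q}|g_0|\rfloor$. The value $g_0(0)$ is the sum of a number in $[0,1)$ and the centered Gaussian variable $s^{-\nu}f_{(s\ell,s]}(z)$, which has bounded variance. The Gaussian field $g_0-g_0(0)$ has increments of variance at most $C\|x-x'\|^{2\nu}$. By Kolmogorov's criterion, every moment of $Y$ is bounded uniformly in $s$ and $m$.

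Put $\gamma^2=\delta^2+\tau^2$, so that $c\ell^\nu\le\gamma\le C$. Averaging over $g_1$ gives
$$
\bar P(u,y):=\mathbb E\big(P(u,y)\mid g_0\big)=\int_{\mathcal Q}p_u(x)\,\phi_\gamma(y-g_0(x))\,dx.\tag{10}
$$

*Step 3: The fine part acts almost like independent noise.* We claim that
$$
\mathbb E\,\mathrm{KL}(P\|\bar P)\le Cm^{\alpha-1}.\tag{11}
$$
Let $\phi_{\gamma,t}$ be the centered bivariate normal density with variances $\gamma^2$ and correlation $t$. Then
$$
\mathbb E\big(P(u,y)^2\mid g_0\big)=\iint p_u(x)p_u(x')\,\phi_{\gamma,t}(b,b')\,dx\,dx',\tag{12}
$$
where $b=y-g_0(x)$, $b'=y-g_0(x')$ and $t=\delta^2\rho(x-x')/\gamma^2\le\rho(x-x')$. The explicit form of this density gives
$$
\phi_{\gamma,t}(b,b')\le\frac{\phi_\gamma(b)}{\gamma\sqrt{2\pi(1-t^2)}},\tag{13}
$$
and, for $0\le t\le1/2$,
$$
\phi_{\gamma,t}(b,b')\le\phi_\gamma(b)\phi_\gamma(b')\exp\big(2t(1+|bb'|/\gamma^2)\big).\tag{14}
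$$

For pairs with $\|x-x'\|\le\ell\sqrt{6\log m}$, use (13) and (9). The singularity $(\ell/\|x-x'\|)^\nu$ is integrable because $\nu<d$. These pairs contribute at most $\kappa\bar P$ to (12), where
$$
\kappa=C\ell^{d-\nu}(\log m)^{d/2}=Cm^{\nu/d-1}(\log m)^{d/2}.
$$
The remaining pairs have $t\le m^{-3}$. Since $\gamma^{-2}\le Cm^2$, (14) bounds their contribution by $\bar P^2\exp(C(y^2+Y^2)/m)$. Thus
$$
\frac{\mathbb E(P^2\mid g_0)}{\bar P^2}\le e^{C(y^2+Y^2)/m}\Big(1+\frac{\kappa}{\bar P}\Big).
$$

If $X\ge0$ has mean one, Jensen's inequality gives $\mathbb E(X\log X)\le\log\mathbb EX^2$. Apply this to $X=P/\bar P$, conditionally on $g_0$. Using $\log(1+a)\le a^\theta/\theta$ for $0<\theta<1$, we obtain
$$
\mathbb E\,\mathrm{KL}(P\|\bar P)\le\frac Cm\,\mathbb E\!\int(y^2+Y^2)\bar P+\frac{\kappa^\theta}{\theta}\,\mathbb E\!\int\bar P^{1-\theta}.\tag{15}
$$
By (10) and the bounds on $Y$, every moment of $\bar P$ has bounded expectation. Writing $\zeta=(u,y)\in\mathbb R^{d+1}$, Hölder's inequality gives
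$$
\int\bar P^{1-\theta}\le\Big(\int\bar P\,(1+\|\zeta\|)^{(d+2)\theta/(1-\theta)}\Big)^{1-\theta}\Big(\int(1+\|\zeta\|)^{-d-2}\Big)^{\theta}.
$$
So both expectations on the right of (15) are bounded. Since $\alpha>\nu/d$, we can choose $\theta<1$ with $\theta(1-\nu/d)>1-\alpha$. This proves (11).

*Step 4: Encoding the averaged density.* By (10), $\bar P$ is the convolution of $\mathcal N(0,\mathrm{diag}(\sigma_v^2I,\gamma^2))$ with a probability measure on $\mathcal Q\times[-Y,Y]$. After the Gaussian is standardized, this box is covered by at most $CY\ell^{-\nu}$ unit cubes.

Lemma 1 supplies a density $\hat P$ with $\mathrm{KL}(\bar P\|\hat P)\le2/m$. Let $S$ consist of $Y$ and the index of $\hat P$. Then $S$ is a function of $g_0$, and
$$
H(S)\le H(Y)+C\,\mathbb E(Y)\,\ell^{-\nu}\log^{d+2}m\le Cm^\alpha.
$$
Since $\log(\bar P/\hat P)$ is determined by $g_0$, (10) and (11) give
$$
\mathbb E\,\mathrm{KL}(P\|\hat P)=\mathbb E\,\mathrm{KL}(P\|\bar P)+\mathbb E\,\mathrm{KL}(\bar P\|\hat P)\le Cm^{\alpha-1}.
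$$
Now (I3) yields (8). ∎

### B. Smooth fields

For $\nu\ge1$, the measurement noise supplies the smoothing that $g_1$ supplied above.

*Theorem 8:* Let $\nu\ge1$. Let $D$ consist of $N\ge2$ $s$-samples with independent $\mathcal N(0,\sigma_w^2s^2)$ noise added to their values. Then
$$
I(f;D)\le Cs^{-d}\log(e/s)\log^{d+2}N.
$$

*Proof:* For each cell, record the integers $\lfloor s^{-1}\min f\rfloor$ and $\lceil s^{-1}\max f\rceil$, with extrema taken over the cell. By (I2), their joint entropy is at most $Cs^{-d}\log(e/s)$.

By (2), $V(st)\le Cs^2t\log(e/s)$ for $t\le\sqrt d$. Kolmogorov's criterion then bounds the expected difference between the two integers of a cell by $C\log(e/s)$.

Given $f$, the density of a sample is a Gaussian convolution of a measure on the graph of $f$. After standardization, the recorded integers determine a cover of this graph by $A$ unit cubes, with $\mathbb EA\le Cs^{-d}\log(e/s)$. Apply Lemma 1 with $m=N$, followed by (I3). ∎

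## VI. Error Analysis

### A. From information to prediction error

Let $N$ be the $d$-th power of a positive integer. Divide $\mathcal Q$ into $N$ cubes of side $h=N^{-1/d}$. Rescale one fixed smooth bump to obtain orthonormal functions $\psi_1,\dots,\psi_N$ supported in the interiors of these cubes.

For $u=\sum_it_i\psi_i$ and a fixed integer $p\ge\nu+d/2$, disjointness of the supports gives $\int(1+h^2\|\omega\|^2)^p|\hat u|^2d\omega\le C\|t\|^2$. Hence the squared norm of $u$ in the reproducing kernel Hilbert space of $\mathcal K$ is at most $Ch^{-2\nu-d}\|t\|^2$. It follows that $\mathcal K(x-x')-a^2\sum_i\psi_i(x)\psi_i(x')$ is a covariance for $a^2=ch^{2\nu+d}$. We may therefore write
$$
f=f_0+a\sum_{i=1}^N\xi_i\psi_i,\qquad a^2N=cN^{-2\nu/d},\tag{16}
$$
where $\xi\sim\mathcal N(0,I_N)$ is independent of $f_0$.

If $f_0$ is revealed, any predictor $\hat f$ gives estimates $\hat\xi_i=a^{-1}\langle\hat f-f_0,\psi_i\rangle$. Bessel's inequality shows that
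$$
\|\hat f-f\|_{L^2(\mathcal Q)}^2\ge a^2\|\hat\xi-\xi\|^2.\tag{17}
$$

*Lemma 9:* Let $M\ge1$ and $I(f;D_1)\le M$. Let $D_2$ consist of at most $M$ points chosen independently of $(f,D_1)$, together with the exact values of $f$ there. Every predictor based on $(D_1,D_2)$, possibly randomized, satisfies
$$\mathbb E\|\hat f-f\|^2_{L^2(\mathcal Q)}\ge cM^{-2\nu/d}.$$

*Proof:* Condition on the points, and use (16) with $2M\le N\le CM$. At least $N/2$ cubes contain none of the points in their interiors. Let $\xi'$ collect their coefficients, and let $G$ consist of $f_0$ and the other coefficients.

Then $D_2$ is a function of $G$, and $G$ is independent of $\xi'$. Since $D_1$ depends on $(\xi',G)$ only through $f$,
$$I(\xi';D_1,G)=I(\xi';D_1\mid G)\le I(f;D_1)\le M.$$
By (I4) and (17), the error is at least $ca^2N$. ∎

### B. Proof of the lower bound in Theorem 3

*A bound for every $\nu$ and $d$.* Use (16), and reveal $f_0$ and the true position of each visited site. Compare the law of the data under $\xi$ with their law under $\xi=0$. By the chain rule, the relative entropy is
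$$
\frac{a^2}{2\sigma_w^2}\,\mathbb E\Big(\sum_jr_j\Big(\sum_i\xi_i\psi_i(x_j)\Big)^2\ \Big|\ \xi,f_0\Big)\le Ca^2n\|\xi\|^2,
$$
because $r_j$ is chosen before $x_j$ is drawn and $\pi\le C$. The information about $\xi$ is thus at most $CnN^{-2\nu/d}$. Taking $N\asymp n^{d/(2\nu+d)}$ in (I4) and (17) gives the usual bound for exact positions,
$$
R_n^*\ge c\,n^{-2\nu/(2\nu+d)}.\tag{18}
$$
This proves the lower bound in (3) for $\nu\ge1$.

*Rough fields.* Let $\nu<1$, $d\ge2$ and $\sigma_w\ge0$. Since $\nu/d<1/2\le d/(d+2)$, we can fix $\alpha$ with
$$
\frac\nu d<\alpha<\frac d{d+2},\qquad\text{so that}\quad\beta:=d-\alpha(d+2)>0.\tag{19}
$$
We construct one data set from which every policy can be simulated.

Put $s_i=2^{-i}$, and let $i_*$ be the largest $i$ with $s_i\ge n^{-1/(d+2)}$. Say that site $j$ has *level* $i$ if $4^{i-1}<r_j\le4^i$. The budget permits at most $N_i=\lfloor4ns_i^2\rfloor$ sites of level $i$. It permits at most $ns_{i_*}^2\le4n^{d/(d+2)}$ sites of level above $i_*$.

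Let $D_1$ contain a pool of $N_i$ $s_i$-samples for each $0\le i\le i_*$. Let $D_2$ contain $\lfloor4n^{d/(d+2)}\rfloor$ further sites drawn from $\pi$, with exact positions and values.

When a policy requests a site of level $i$, give it the next unused entry of pool $i$, or of $D_2$ if $i>i_*$. Since $\Sigma_v/r_j\succeq\sigma_v^2s_i^2I$, adding independent Gaussian noise produces averages with the correct law. The deviations from the averages can be simulated independently. The level is chosen before the entry is seen, so given $f$ and the past, each entry is a fresh draw. The simulation therefore reproduces the joint law of $(f,\mathcal D)$.

For $i\le i_*$ we have $N_i\ge s_i^{-d}$. By (I1) and Theorem 7,
$$
I(f;D_1)\le C\sum_{i\le i_*}s_i^{-d}(ns_i^{d+2})^\alpha=Cn^\alpha\sum_{i\le i_*}s_i^{-\beta}\le Cn^{\alpha+\beta/(d+2)}=Cn^{d/(d+2)}.
$$
Lemma 9 with $M=Cn^{d/(d+2)}$ gives $R_n^*\ge cn^{-2\nu/(d+2)}$. ∎

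### C. Proof of the lower bounds in Theorem 4

For (a), combine (18) with Lemma 9, taking $D_1$ empty and $M=q$.

For the other parts, choose $s=2^{-i}$ with $4^{i-1}<r\le4^i$.

In (b), the data can be simulated from the samples of Theorem 8 with $N=n$. Hence $I(f;\mathcal D)\le Cr^{d/2}\log^{d+3}n$, and Lemma 9 applies.

In (c), suppose first that $r\ge r_\star$. Then (a) gives
$$R(q,r)\ge cq^{-2\nu/d}=cn^{-2\nu/(d+2)}(r/r_\star)^{2\nu/d}.$$
If $r\le r_\star$, then $s^{-d}\le2^dr^{d/2}\le2^dq$. Theorem 7 with $N=2^dq$ and $\alpha$ as in (19) gives
$$
I(f;\mathcal D)\le Cn^\alpha r^{\beta/2}=Cn^{d/(d+2)}(r/r_\star)^{\beta/2}.
$$
By Lemma 9, (c) holds with $\epsilon=(\nu/d)\min(\beta,2)$. ∎

### D. Comparison of allocations

Table I summarizes the results. For the exponential covariance in the plane ($\nu=1/2$, $d=2$), localization uncertainty raises the optimal risk from the usual order $n^{-1/3}$ to order $n^{-1/4}$. By Theorem 4(a) and (b), the range of $r$ shown for $\nu>1$ is also necessary, up to constants and a logarithmic factor at its lower end.

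TABLE I. ORDERS OF THE RISK FOR $d\ge2$

| Smoothness | Exact positions | $R_n^*$ | Readings per site attaining the upper bound |
|---|---|---|---|
| $\nu<1$ | $n^{-2\nu/(2\nu+d)}$ | $n^{-2\nu/(d+2)}$ | $r\asymp n^{2/(d+2)}$ only |
| $\nu=1$ | $n^{-2/(d+2)}$ | between $n^{-2/(d+2)}$ and $(\log n/n)^{2/(d+2)}$ | $r\asymp n^{2/(d+2)}$ |
| $\nu>1$ | $n^{-2\nu/(2\nu+d)}$ | $n^{-2\nu/(2\nu+d)}$ | $n^{2/(2\nu+d)}\le r\le n^{2\nu/(2\nu+d)}$ |

*Remark 10:* In the lower bounds, the assumption $d\ge2$ was used only to satisfy (19). The stated orders therefore also hold for $d=1$ when $\nu<1/3$ or $\nu\ge1$. For $d=1$ and $1/3\le\nu<1$, we have the upper bound but no matching lower bound.

## VII. Conclusion

We have determined how accurate the repeated sampling scheme of [1] can be for Matérn fields at random sites in dimension at least two. For $\nu>1$, suitable repetition removes the effect of localization uncertainty on the rate. For $\nu<1$, the position error sets the rate, and neither noiseless field values nor exact Bayesian computation improves it. Matching the position error to the spacing between sites attains the optimal rate in both cases.

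The logarithmic factor at $\nu=1$ and the one-dimensional range in Remark 10 remain open. Our lower bounds also do not cover policies that steer the sites, or that decide when to leave a site from the readings taken there.

## References

[1] M. Jadaliha, Y. Xu, J. Choi, N. S. Johnson, W. Li, Gaussian process regression for sensor networks under localization uncertainty, IEEE Transactions on Signal Processing 61 (2) (2013) 223–237.

[2] N. Cressie, J. Kornak, Spatial statistics in the presence of location error with an application to remote sensing of the environment, Statistical Science 18 (4) (2003) 436–456.

[3] D. Cervone, N. S. Pillai, Gaussian process regression with location errors, arXiv:1506.08256 (2015).

[4] W. Wang, X. Yue, B. Haaland, C. F. J. Wu, Gaussian processes with input location error and applications to the composite parts assembly process, arXiv:2002.01526 (2020).

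[5] J. Fan, Y. K. Truong, Nonparametric regression with errors in variables, Annals of Statistics 21 (4) (1993) 1900–1925.

[6] J. Fan, Deconvolution with supersmooth distributions, Canadian Journal of Statistics 20 (2) (1992) 155–169.

[7] S. Zhou, D. Pati, T. Wang, Y. Yang, R. J. Carroll, Gaussian processes with errors in variables: theory and computation, arXiv:1910.06235 (2019).

[8] A. Delaigle, P. Hall, A. Meister, On deconvolution with repeated measurements, Annals of Statistics 36 (2) (2008) 665–685.

[9] L. Le Gratiet, J. Garnier, Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression, arXiv:1210.2879 (2012).

[10] A. Mallick, A. Kumar, Bandlimited field reconstruction from samples obtained at unknown random locations on a grid, arXiv:1611.10211 (2016).

[11] D. Geman, J. Horowitz, Occupation densities, Annals of Probability 8 (1) (1980) 1–67.

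[12] S. Ghosal, A. W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, Annals of Statistics 29 (5) (2001) 1233–1263.

[13] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, Annals of Statistics 27 (5) (1999) 1564–1599.

[14] M. L. Stein, Interpolation of Spatial Data: Some Theory for Kriging, Springer, 1999.

[15] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd Edition, Wiley, 2006.
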